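\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[font=small,labelfont=bf]{caption}
\DeclareCaptionType{alg}[Algorithm][List of Algorithms]
\usepackage[colorlinks=true]{hyperref}

\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand\sz[1]{\lvert#1\rvert}
\newcommand\EE{\mathbb E}
\newcommand\sA{\mathcal A}
\newcommand\sS{\mathcal S}
\newcommand\sV{\mathcal V}
\newcommand\sE{\mathcal E}
\newcommand\sL{\mathcal L}
\newcommand\sN{\mathcal N}
\newcommand\sT{\mathcal T}
\newcommand\ML{\mathrm{ML}}
\renewcommand\leq{\leqslant}
\renewcommand\geq{\geqslant}
\newcommand\step[1]{\medskip\par\noindent\textit{#1}}

\title{Order-Optimal Forecasting for Every Context Machine\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

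\begin{document}

\maketitle

\begin{abstract}
We study the prediction of individual sequences under logarithmic loss, where the competitor is a context machine:
a finite-state model whose state is the longest suffix of the past that belongs to a given factor-closed dictionary.
These machines cover Markov models of any order, variable-length $n$-gram models, and renewal and Markov renewal processes.
Their minimax regret is classical when the machine is fixed and the horizon tends to infinity.
For machines that grow with the horizon it has been determined only in special cases.
We determine it up to an absolute constant factor for every dictionary, alphabet and horizon, in two ways:
as the logarithm of the number of types, and through an explicit concave program over the circulations of the machine.
We then give a deterministic forecaster that attains this regret up to an absolute constant factor, in time polynomial in the horizon and the size of the machine.
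It uses the concave program to partition the states into paths and learns on each path in isolation.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
Predicting a letter from a variable-length context is a basic task in language modelling and data compression.
Suppose the contexts are the $V$ states of a known finite-state machine over $q$ letters.
One Krichevsky--Trofimov (KT) estimator per state \cite{kt} has regret $\frac{V(q-1)}2\log n+O(1)$ on words of length $n$, and this is optimal if the machine is fixed and $n\to\infty$ \cite{rissanen,js}.
This says little about models with so many contexts that most of them are rarely seen.
For such models the wiring of the machine matters.
Each letter also selects the next state, so a surprising letter may throw the machine far away from the states where something is left to learn.

Renewal processes show how large the effect can be.
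The context is the time since the last one, so $n$ states are relevant, yet the minimax regret is $\Theta(\sqrt n)$ \cite{cs,fs}.
One KT estimator per state suffers linear regret on the all-zero word, and Context Tree Weighting \cite{ctw} is off by a factor $\log n$ \cite{garivier}.
Han, Jiang and Wu \cite{hjw} asked for an efficient and optimal predictor for this class, and Chen and Ma \cite{chenma} recently gave a polynomial-time minimax predictor for stationary renewal processes.
Optimal rates are also known for Markov renewal processes \cite{cs}, for memoryless sources on large alphabets \cite{os} and, in expectation, for unrestricted Markov chains with many states \cite{tjw,hjanaw}.

Each of these results is tailored to one family, which leaves two general questions.
What is the order of the minimax regret of an \emph{arbitrary} context machine at an \emph{arbitrary} horizon?
Can it always be attained efficiently?
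Shtarkov's formula \cite{shtarkov} gives the value and an optimal forecaster, but through a sum over $q^n$ words.
To our knowledge both questions were open, and we answer them here.

\paragraph{Outline and Contribution.}
Section~\ref{sec:notation} defines context machines and a concave potential $\Phi$ on their circulations.
Our results are as follows.

First, in Section~\ref{sec:forecaster}, we construct the Track Forecaster and bound its regret in terms of the maximum of $\Phi$.
A near-maximizer of $\Phi$ splits the states into paths, and every path receives its own learner.
The optimality condition of the maximizer then pays for all local regrets at once.
This use of an optimal design follows Kiefer and Wolfowitz \cite{kw}.

Second, in Section~\ref{sec:lower}, we prove a matching lower bound for every single machine.
This yields our main result, Theorem~\ref{thm:main}.
Its constants do not depend on the dictionary, the alphabet or the horizon.
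It also shows that counting types, the simplest upper bound on the minimax regret, is always tight up to a constant factor for context machines.

Third, in Section~\ref{sec:examples}, we give examples.
In particular, the exponents that Csisz\'ar and Shields \cite{cs} found for Markov renewal processes hold for every binary dictionary with the same growth.

Section~\ref{sec:conclusion} discusses limitations, and Appendix~\ref{app} proves a counting lemma.

\section{Basic Notation and Definitions}
\label{sec:notation}

\paragraph{General Notation.}
The alphabet is $\sA=\{0,\dots,q-1\}$ with $q\geq2$, the horizon is $n\geq1$, and logarithms are natural.
We write $X\lesssim Y$ or $X=O(Y)$ if $X\leq CY$ for an absolute constant $C$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.
Shannon entropy is denoted by $H$.
A factor of a word is a contiguous subword.
Unless stated otherwise, cycles are simple and directed.

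\paragraph{Dictionaries and Context Machines.}

\begin{dfn}
A \emph{dictionary} $\sS$ is a finite non-empty set of words that contains all factors of its members.
Let $\sigma(u)$ be the longest suffix of $u$ that lies in $\sS$.
The \emph{context machine} of $\sS$ has states $\sV:=\{v\in\sS: av\notin\sS\text{ for some }a\in\sA\}$ and edges $\sE:=\sV\times\sA$, where edge $(v,b)$ has label $b$ and leads from $v$ to $\sigma(vb)$.
\end{dfn}

\noindent
The states are the values of $\sigma$ on left-infinite words.
Closure under factors gives $\sigma(ub)=\sigma(\sigma(u)b)$, so the machine keeps track of the longest suffix of the past in $\sS$.
Context machines include the context trees that are closed in the finite-state sense of \cite{msw}.

For each state $v$ fix a \emph{reset word} $u_v=av\notin\sS$, of length $d(v):=\sz v+1$.
Reading $u_v$ leads to $v$ from every state, so the machine is strongly connected.
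Along an edge, $d$ grows by at most one.
Every non-empty word $y$ labels exactly one closed walk, namely the one that starts at $\sigma(\cdots yyy)$.

We assume that all words in $\sS$ are shorter than $n$.
As explained after Theorem~\ref{thm:main}, this loses no generality.

\paragraph{Sources and Regret.}
A \emph{source} consists of an initial state and, at every state, a distribution on the outgoing edges.
Let $\ML(x)$ be the largest probability that a source assigns to the word $x$.
A \emph{forecaster} is a distribution $Q$ on $\sA^n$, which predicts through its conditional probabilities.
Its \emph{regret} is $\max_x\log(\ML(x)/Q(x))$.
By \cite{shtarkov}, the minimax regret at horizon $m$ is
\[
    R_m=\log\sum_{x\in\sA^m}\ML(x).
\]
It does not decrease when $m$ or $\sS$ grows.
Furthermore,
\begin{equation}
    R_{l+m}\leq R_l+R_m
    \qquad\text{and}\qquad
    \log(qm)\lesssim R_m.
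    \label{eq:basic}
\end{equation}
The first inequality follows from $\ML(xy)\leq\ML(x)\ML(y)$.
The second follows from $R_1=\log q$ and the standard bound $R_m\geq\frac12\log\frac m2$ for Bernoulli sources.
The \emph{type} of a walk consists of its initial state and its edge counts, and $\sT_n$ is the set of types of walks of length $n$.

\paragraph{Circulations.}
For a non-negative vector $f$ indexed by $\sE$, let $f_v$ be its sum over the edges that leave $v$.
Its \emph{mass} is $\sum_ef_e$, and its \emph{divergence} lists outflow minus inflow at every state.
A \emph{circulation} has divergence zero.
Let $\sN_m$ be the set of edge count vectors of closed walks with length between $1$ and $m$.
These are the non-zero integer circulations with connected support and mass at most $m$.

At every state with $f_v>0$ we call one outgoing edge of largest value \emph{major}, and the other outgoing edges of positive value \emph{minor}.
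The quantity
\[
    \mu(f):=\sum_{e\text{ minor}}\log(1+f_e)
\]
is non-decreasing in every coordinate.
Let $B_m$ be the maximum of $\mu(N)$ over $N\in\sN_m$, taken over the machines of all dictionaries contained in $\sS$.

\begin{dfn}
Let $g(y):=(1+y)\log(1+y)-y\log y$.
The \emph{potential} of $f$ is
\[
    \Phi(f):=\sum_{e\in\sE}g(f_e)-\sum_{v\in\sV}g(f_v),
\]
and $\Phi_m$ is its maximum over the circulations of mass at most $m$.
\end{dfn}

\noindent
The function $g$ is the entropy of a geometric variable with mean $y$, and is familiar from the enumeration of contingency tables \cite{barvinok}.
We will use
\[
    g'(y)=\log\Bigl(1+\frac1y\Bigr)\geq\frac1{1+y},\quad
    g''(y)=-\frac1{y(1+y)},\quad
    g(y)=\log(1+y)+yg'(y).
\]
For $y_1,\dots,y_j\geq0$ with sum $y$ we put
\begin{equation}
\begin{split}
    \Delta&:=\sum_ig(y_i)-g(y)=\Delta_1+\Delta_2,\text{ where}\\
    \Delta_1&:=\sum_i\log(1+y_i)-\log(1+y),\qquad
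    \Delta_2:=\sum_iy_i\bigl(g'(y_i)-g'(y)\bigr).
\end{split}
\label{eq:delta}
\end{equation}
Both parts are non-negative.
The potential is the sum over states of $\Delta$ applied to the outgoing edges.
For a circulation it is also the sum of $\Delta$ applied to the incoming edges.

\section{The Track Forecaster}
\label{sec:forecaster}

\subsection{Choosing a Design}

\paragraph{Overview.}
Before it sees any data the forecaster computes a circulation of nearly maximal potential.
We first collect the properties of $\Phi$ that make this possible and useful.

\begin{lem}[Potential]\label{lem:potential}
We have:
\begin{enumerate}[label=(\roman*)]
    \item
    $\Delta$ and $\Phi$ are concave and vanish at zero.
    Hence $\Phi_{cm}\leq c\,\Phi_m$ for $c\geq1$.
    \item
    Let $y\geq1$ in \eqref{eq:delta}.
    If $0<y_i\leq y/2$, then $g'(y_i)\leq3(g'(y_i)-g'(y))$.
    Moreover, $\sum_{i:y_i\leq y/2}\log(1+y_i)\leq6\Delta$.
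    \item
    $B_m\leq6\Phi_m$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The second derivative of $\Delta$ in direction $\xi$ is
\[
    \frac{(\sum_i\xi_i)^2}{y(1+y)}-\sum_i\frac{\xi_i^2}{y_i(1+y_i)}.
\]
It is non-positive by Cauchy--Schwarz, since $\sum_iy_i(1+y_i)\leq y(1+y)$.

(ii) For $y\geq1$ we have $(1+1/y)^3\leq(1+2/y)^2$.
So $g'(y)\leq\frac23g'(y/2)\leq\frac23g'(y_i)$, which is the first claim.
Now let $y_1$ be the largest part, so that the first claim applies to all $i>1$.
Then
\[
    \sum_{i>1}\log(1+y_i)
    =\Delta_1+\log\frac{1+y}{1+y_1}
    \leq\Delta_1+\sum_{i>1}\frac{y_i}{1+y_i}
    \leq\Delta_1+3\Delta_2.
\]
If also $y_1\leq y/2$, then $\log(1+y_1)\leq\sum_{i>1}\log(1+y_i)$.
This proves the second claim.

(iii) By (ii), $\mu(N)\leq6\Phi(N)$ for an integer circulation $N$ of any machine.
It remains to lift a circulation $f'$ of a smaller dictionary to $\sS$.
After normalization, $f'$ defines a stationary Markov chain, whose labels form a stationary process.
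Let $f$ be the edge frequencies of this process in the machine of $\sS$, scaled to the mass of $f'$.
Each state $v$ of $\sS$ determines a state $v'$ of the smaller machine.
The outgoing values of $f$ at $v$ are $\lambda_v$ times those of $f'$ at $v'$, where the $\lambda_v$ that belong to a fixed $v'$ sum to one.
So (i) gives $\Phi(f)\geq\Phi(f')$.
\end{proof}

\noindent
For a positive circulation $f$ and an edge $e$ from $u$ to $v$ define the \emph{prices}
\[
    \alpha_e:=g'(f_e)-g'(f_u)\geq0
    \qquad\text{and}\qquad
    \beta_e:=g'(f_e)-g'(f_v)\geq0.
\]
Then $\alpha=\nabla\Phi(f)$, and $\alpha\cdot N=\beta\cdot N$ for every circulation $N$.
Concavity gives $\alpha\cdot f\leq\Phi(f)$.

\begin{lem}[Design]\label{lem:design}
In time polynomial in $\sz\sE$ and $n$ one can compute a positive circulation $f$ of mass at most $2n$ such that
\begin{equation}
    \alpha\cdot N=\beta\cdot N\leq\Phi(f)+1
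    \quad\text{for all circulations $N$ of mass at most $n$.}
    \label{eq:design}
\end{equation}
\end{lem}
\begin{proof}
Choose a cycle through each edge, add up their indicator vectors and divide by $\sz\sE\sz\sV$.
The result $f^0$ has mass at most one and entries at least $1/(\sz\sE\sz\sV)$.
Apply the Frank--Wolfe method to $h\mapsto\Phi(f^0+h)$ on the circulations of mass at most $n$.
The Hessian has norm at most $\sz\sE\sz\sV$ and the domain has diameter at most $2n$.
By \cite[Theorem~2]{jaggi}, one of the first $O(\sz\sE\sz\sV n^2)$ iterates $h$ has duality gap at most one.
That is, for $f=f^0+h$ and all $N$ in the domain, $\alpha\cdot N\leq\alpha\cdot h+1\leq\Phi(f)+1$.
Each iteration, including the evaluation of the gap, is a maximum mean cycle computation \cite{karp}.
\end{proof}

\noindent
Here and below, time counts arithmetic operations and evaluations of the logarithm.

\subsection{Local Learning on Tracks}

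Fix the design $f$ and a threshold $\tau\in[1,2]$.
A state $v$ is \emph{high} if $f_v>\tau$, and \emph{low} otherwise.
An edge $e$ from $u$ to $v$ is \emph{heavy} if $f_e>\frac12\max\{f_u,f_v\}$.
(A similar two-sided notion appears in \cite{gjl}.)
A state has at most one heavy incoming edge and one heavy outgoing edge.
So the heavy edges between high states partition the high states into paths and cycles, where a path may be a single state.
From every such cycle we remove one edge and call it \emph{cut}.
The resulting paths are the \emph{tracks}, and their edges are the \emph{track edges}.

Every other edge gets a prior on $k=0,1,2,\dots$, namely
\[
    \pi_e(k):=\frac1{(k+1)(k+2)}\text{ if $e$ is cut,}
    \qquad
    \pi_e(k):=\frac{f_e^k}{(1+f_e)^{k+1}}\text{ otherwise.}
\]

\begin{dfn}
A \emph{guess} $K$ for a track assigns an integer $K_e\geq0$ to each edge that leaves one of its states, and an integer $K'_e\geq0$ to each non-track edge that enters one of its states.
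At every state $v$ of the track, the guessed inflow must equal the guessed outflow $K_v$, and $K_v\leq n$.
The guess predicts edge $e$ at $v$ with probability $p_K(e):=K_e/K_v$, or $1/q$ if $K_v=0$.
Its prior probability $w(K)$ is proportional to $\prod\pi_e(K_e)\prod\pi_e(K'_e)$, where both products range over non-track edges.
\end{dfn}

\noindent
The non-track values determine the guess, so the normalizer of $w$ is at most one.
Guesses of different tracks need not agree, and neither do $K_e$ and $K'_e$.
Each track therefore learns from its own visits only.
For edge counts $c$ we define
\begin{equation}
    Q_\tau(c):=
    \prod_{v\text{ low}}\ \prod_{e\text{ leaves }v}\Bigl(\frac{f_e}{f_v}\Bigr)^{c_e}
    \cdot\prod_{\text{tracks}}\ \sum_Kw(K)\prod_ep_K(e)^{c_e},
    \label{eq:mixture}
\end{equation}
where the last product ranges over the edges that leave a state of the track.
This is a mixture of sources.
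Algorithm~\ref{alg} averages it over $\tau$.

\begin{alg}[t]
\centering
\small
\fbox{\begin{minipage}{0.9\textwidth}
    \textbf{Input:} Dictionary $\sS$, horizon $n$ and letters $x_{1:n}$, revealed one at a time.\\
    \textbf{Output:} A distribution for each letter, before it is revealed.
    \begin{enumerate}
        \item
        Compute a design $f$ by Lemma~\ref{lem:design}.
        \item
        \emph{Opening.}
        Let $\sL:=\{wb: w\in\sS,\ b\in\sA,\ wb\notin\sS\}$, a complete prefix code.
        Predict according to the uniform distribution on $\sL$, until a word $x_{1:t_0}\in\sL$ has been read.
        Set $c=0$.
        \item
        For $t=t_0+1,\dots,n$ do:
        with $v=\sigma(x_{1:t-1})$, assign to letter $b$ the probability
        \[
            \int_1^2Q_\tau(c+\mathbf 1_{(v,b)})\,d\tau\Big/\int_1^2Q_\tau(c)\,d\tau,
        \]
        then observe $x_t$ and increase $c_{(v,x_t)}$ by one.
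    \end{enumerate}
\end{minipage}}
\caption{The Track Forecaster.}
\label{alg}
\end{alg}

\paragraph{Running Time.}
The sum over $K$ in \eqref{eq:mixture} is computed by one pass along the track that carries a single running count in $\{0,\dots,n\}$.
At a state $v$ the pass adds the incoming non-track values one at a time and applies the factor $K_v^{-c_v}$.
It then subtracts the outgoing non-track values one at a time, and the remainder is the value of the outgoing track edge.
Each value contributes its own factors $\pi_e$ and $K_e^{c_e}$, where applicable, and $K_v=0$ is a single separate term.
This takes $O(n^2)$ operations per edge.
As $Q_\tau$ is piecewise constant in $\tau$ with at most $\sz\sV+1$ pieces, a round takes time $O(\sz\sE^2n^2)$.

\subsection{Analysis}

\paragraph{Technical Lemmas.}
The prices will pay for all non-track edges except the cut ones.
To handle those we show that every cycle can be represented by a state that is quick to reach.
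Let $z$ be a shortest word outside $\sS$.

\begin{lem}[Shallow States]\label{lem:shallow}
There is a map $\iota:\sS\to\sV$ that is at most two-to-one and satisfies $d(\iota(w))\leq\sz w+\sz z+1$.
\end{lem}
\begin{proof}
On $\sV$ take the identity.
If $w\in\sS\setminus\sV$, then $0w,1w\in\sS$.
So the two \emph{candidates} $\sigma(z0w)$ and $\sigma(z1w)$ are states of length at most $\sz w+\sz z$, and their longest common suffix is $w$.
Among $j$ words, pairs of distinct words have at most $j-1$ different longest common suffixes.
Hence any $j$ elements of $\sS\setminus\sV$ have more than $j$ candidates in total.
By Hall's theorem we can choose distinct candidates.
\end{proof}

\begin{lem}[States and Cycles]\label{lem:cycles}
Let $k_v$ and $k_C$ denote non-negative integers.
\begin{enumerate}[label=(\roman*)]
    \item
    If $\sum_vk_vd(v)\leq m$, then $\sum_v\log(1+k_v)\leq B_{4m}$.
    \item
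    If $\sum_Ck_C\sz C\leq m$ for a family of state-disjoint cycles, then $\sum_C\log(1+k_C)\leq6B_{12m}$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Concatenate, over all $v$, $k_v$ copies of $u_v0u_v1$.
The closed walk with this label has length at most $4m$.
It uses each of the edges $(v,0)$ and $(v,1)$ at least $k_v$ times, and at most one of the two is major.

(ii) Discard the cycles with $k_C=0$, and fix a starting state on each of the others.
Distinct cycles have distinct labels.
We bound the long and the short cycles separately.

\step{Case 1: $\sz C\geq\sz z$.}
Let $C$ have label $y$ and starting state $v$.
Both are suffixes of $\cdots yyy$, so the shorter one, $w_C$, lies in $\sS$.
The map $C\mapsto w_C$ is at most two-to-one.
Thus $C\mapsto\iota(w_C)$ is at most four-to-one, and $d(\iota(w_C))\leq3\sz C$.
Split these cycles into four classes on which the map is injective.
By (i) they contribute at most $4B_{12m}$.

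\step{Case 2: $\sz C<\sz z$.}
Suppose there are $j\geq1$ such cycles.
Then $j<q^{\sz z}$ and $j\leq m$, and by concavity they contribute at most $j\log(1+m/j)$.
Choose integers $0\leq h<\sz z$ and $2\leq D\leq q$ with $j\leq Dq^h\leq2j$.
The words of length at most $h$ form a dictionary inside $\sS$, with states $\sA^h$.
At state $v_1\cdots v_h$ select the edges with labels $v_1,v_1+1,\dots,v_1+D-1$ modulo $q$.
(For $h=0$ select any $D$ edges.)
The selected graph has all in- and out-degrees equal to $D$.
It is connected, since $h$ steps can add one to any single coordinate.
Giving each selected edge the value $\lceil m/j\rceil$ yields mass at most $4m$ and at least $j/2$ minor edges.
So $j\log(1+m/j)\leq2B_{4m}$.
\end{proof}

\paragraph{Total Regret.}
We can now add up the local regrets.

\begin{thm}[Upper Bound]\label{thm:upper}
Algorithm~\ref{alg} has regret $O(\Phi_n+\log\sz\sE)$.
This holds even if the competing source is charged no loss in rounds $1,\dots,t_0$.
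\end{thm}
\begin{proof}
The opening costs $\log\sz\sL\leq\log(2\sz\sE)$, by Lemma~\ref{lem:shallow}.
So assume $t_0<n$.
After the opening, every source is in state $\sigma(x_{1:t-1})$ in round $t$, whatever its initial state.
Let $c$ be the final counts in Algorithm~\ref{alg}, and let $P:=\prod_v\prod_{e\text{ leaves }v}(c_e/c_v)^{c_e}$.
No source assigns a probability above $P$ to these rounds.
By Jensen's inequality it suffices to bound the average of $\log(P/Q_\tau(c))$ over $\tau$.

Close the walk by a shortest path from its last state to its first state $\sigma(x_{1:t_0})$.
This path has length at most $d(\sigma(x_{1:t_0}))\leq t_0$ and leaves each state at most once.
We obtain $N\in\sN_n$ with $c\leq N$ and $N_v\leq c_v+1$.
Tracks that $c$ does not visit contribute a factor one to \eqref{eq:mixture}.
On each visited track we keep only the guess that agrees with $N$.
Then $\log(P/Q_\tau(c))$ is at most the sum of the prediction terms at all states and of the prior terms $\gamma_e:=-\log\pi_e(N_e)$.
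Each non-track edge incident to a visited track contributes its prior term at most twice.

\step{Predictions.}
At a low state $f_v\leq2$, so $\alpha_e=\int_{f_e}^{f_v}\frac{dy}{y(1+y)}\geq\frac13\log\frac{f_v}{f_e}$.
The low states thus contribute at most $3\alpha\cdot N$.
A visited high state $v$ contributes
\[
    \sum_{e\text{ leaves }v}c_e\log\frac{c_e/c_v}{N_e/N_v}\leq c_v\log\frac{N_v}{c_v}\leq1,
\]
and it contributes zero unless $N$ has a minor edge at $v$.
The high states thus contribute $O(B_n)$.

\medskip\noindent
For the prior terms we distinguish three cases.
If $e$ is not cut, then
\begin{equation}
    \gamma_e=\log(1+f_e)+N_eg'(f_e)\geq\log(1+N_e).
    \label{eq:gamma}
\end{equation}

\step{Case 1: $e$ is not heavy and has a high endpoint.}
The endpoint $v$ with the larger flow has $f_v\geq1$ and $f_e\leq f_v/2$.
We apply Lemma~\ref{lem:potential}(ii) to the outgoing edges of $v$ if $v$ is the tail of $e$, and to its incoming edges otherwise.
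Summing over all such $e$ gives
\[
    \sum_e\gamma_e\leq12\Phi(f)+3(\alpha+\beta)\cdot N.
\]

\step{Case 2: $e$ is heavy and has exactly one high endpoint.}
Then $\frac12<f_e\leq2$, so $\gamma_e\lesssim f_e+N_e$.
This case requires $\tau$ to lie between the flows $f_u$ and $f_v$ of the two endpoints.
Since $\sz{g''}\geq\frac16$ on $[1,2]$, such $\tau$ have measure at most $6\sz{g'(f_u)-g'(f_v)}\leq6(\alpha_e+\beta_e)$.
On average over $\tau$ these edges contribute $O((\alpha+\beta)\cdot(f+N))$.

\step{Case 3: $e$ was cut from a visited cycle $C$.}
Let $k_C$ be the least value of $N$ on the edges of $C$.
Let $I_C$ be the set of all other edges that enter a state of $C$.
By flow conservation, every state $v$ of $C$ has $N_v\leq k_C+\sum_{e'\in I_C}N_{e'}$.
In particular this sum is at least one, and
\[
    \gamma_e\leq2\log(2+N_e)\leq4\log(1+k_C)+4\sum_{e'\in I_C}\log(1+N_{e'}).
\]
The sets $I_C$ are disjoint and consist of edges from Case~1, so \eqref{eq:gamma} and Case~1 bound the last sum over all $C$.
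The cycles are state-disjoint and $\sum_Ck_C\sz C\leq n$, so Lemma~\ref{lem:cycles}(ii) bounds the rest.

\medskip\noindent
Altogether
\[
    \int_1^2\log\frac P{Q_\tau(c)}\,d\tau
    \lesssim\Phi(f)+(\alpha+\beta)\cdot(f+N)+B_{12n}
    \stackrel{\text{(a)}}\lesssim\Phi(f)+1+B_{12n}
    \stackrel{\text{(b)}}\lesssim\Phi_n+1,
\]
where (a) follows from \eqref{eq:design} and $\alpha\cdot f=\beta\cdot f\leq\Phi(f)$, and (b) from Lemma~\ref{lem:potential}(i) and (iii).
\end{proof}

\section{A Matching Lower Bound}
\label{sec:lower}

\paragraph{Overview.}
We now show that $\Phi_n+\log\sz\sE\lesssim R_n$.
First we prove that a machine with small minimax regret has few types.
Then we turn a circulation of large potential into random walks whose edge counts have large entropy.
We use \eqref{eq:basic} without mention to absorb constant factors in the horizon.

\subsection{Counting Types}

The starting point is the following lemma, which we prove in Appendix~\ref{app}.

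\begin{lem}[Supports]\label{lem:supports}
We have $B_m\lesssim R_m$, and the members of $\sN_m$ have at most $\exp(O(R_m))$ different supports.
\end{lem}

\begin{lem}[Types]\label{lem:types}
Each of the following sets has at most $\exp(O(R_m))$ elements:
\begin{enumerate}[label=(\roman*)]
    \item the set $\sN_m$;
    \item for fixed $N\in\sN_m$, the integer vectors $0\leq c\leq N$ with a prescribed divergence;
    \item the multisets of states in which the values of $d$ sum to at most $m$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $N\in\sN_m$.
Every visited state has exactly one major edge, so the cycles formed by major edges are state-disjoint.
Deleting one edge from each of them leaves an undirected forest of major edges.
Let $k_C$ be the least value of $N$ on such a cycle $C$.
Lemmas~\ref{lem:cycles} and~\ref{lem:supports} give
\begin{equation}
    \sum_{e\text{ minor}}\log(1+N_e)+\sum_C\log(1+k_C)\leq A,
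    \quad\text{where } A:=7B_{12m}\lesssim R_m.
    \label{eq:marks}
\end{equation}

(i) The vector $N$ is determined by its support, its major edges, and the positive integers $N_e$ and $k_C$ that occur in \eqref{eq:marks}.
Indeed, two circulations that agree off the major edges differ by a constant on each cycle $C$ and nowhere else.
Lemma~\ref{lem:supports} bounds the number of supports.
A support fixes the number $M$ of minor edges and allows at most $2^M\leq\exp(A)$ choices of major edges.
Finally, at most $\exp(2A)$ lists of positive integers of a given length satisfy \eqref{eq:marks}, because $\sum_{k\geq1}(1+k)^{-2}<1$.

(ii) Values on a forest are determined by the divergence and the remaining values.
So $c$ is determined by its values on the minor edges of $N$ and on one edge of each cycle $C$ where $N$ equals $k_C$.
By \eqref{eq:marks} there are at most $\exp(A)$ choices.

(iii) The proof of Lemma~\ref{lem:cycles}(i) maps each non-empty multiset to some $N\in\sN_{4m}$ such that the multiplicity of $v$ is at most the second largest count at $v$.
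At most $\exp(\mu(N))$ multisets are mapped to the same $N$.
Now apply (i).
\end{proof}

\subsection{From Circulations to Random Walks}

Fix a positive circulation $f$ of mass at most $n$, and let $\theta_e:=f_e/f_v$ for an edge $e$ that leaves $v$.
In this subsection major and minor refer to $f$, unless stated otherwise.

At every state $v$ we create an independent Poisson number of \emph{walkers}, with mean $f_v/d(v)$.
The walkers move independently according to $\theta$.
Whenever a walker arrives at a state $u$, it stops there with probability $1/d(u)$.
Let $c$ be the total edge counts of all walkers.
The expected numbers $\EE c_v$ of departures are the unique solution of the balance equations of this transient chain, and $(f_v)$ solves these equations.
Hence $\EE c=f$.

We need to know how often a single walker revisits a state.
Let $G_v$ be the expected number of departures from $v$ of a walker that is created at $v$.

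\begin{lem}[Returns]\label{lem:returns}
For each $v$ there is at most one walk that starts at $v$ and first returns to $v$ within $\sz v/2$ steps.
Let $\rho_v$ be its probability under $\theta$, or zero if there is none.
Then $G_v\leq3/(1-\rho_v)$, and $\theta_eG_v\leq3$ for every minor edge $e$ at $v$.
\end{lem}
\begin{proof}
If $y$ labels such a walk, then $v$ is a suffix of $vy$.
So $\sz y$ is a period of $v$, and $y$ is a suffix of $v$.
By the theorem of Fine and Wilf \cite{fw}, a word with two periods of at most half its length also has their greatest common divisor as a period.
Any two such labels are therefore powers of one word.
Then one is a prefix of the other, and as both are first returns they are equal.

Every other first return takes $p\geq d(v)/2$ steps.
After $i$ steps the value of $d$ is at most $d(v)+i$.
So along any such walk the walker survives with probability at most
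\[
    \prod_{i=1}^p\Bigl(1-\frac1{d(v)+i}\Bigr)=\frac{d(v)}{d(v)+p}\leq\frac23.
\]
The probability of another departure from $v$ is thus at most $\rho_v+\frac23(1-\rho_v)$, which bounds $G_v$.

Finally, let $e$ be minor.
If the short return begins with $e$, then $\rho_v\leq\theta_e\leq\frac12$.
Otherwise $\rho_v\leq1-\theta_e$.
In both cases $\theta_e\leq1-\rho_v$.
\end{proof}

\noindent
Define the \emph{surprise} at $v$ by
\[
    Z_v:=-\log\Bigl(c_v!\prod_{e\text{ leaves }v}\frac{\theta_e^{c_e}}{c_e!}\Bigr)\geq0.
\]

\begin{lem}[Surprise]\label{lem:surprise}
We have $\EE\mu(c)\lesssim R_n$ and $\sum_v\EE Z_v\lesssim R_n$.
\end{lem}
\begin{proof}
Write down the labels of all walks, each preceded by the reset word of its starting state.
The resulting word has a length $\Lambda$ with $\EE\Lambda=2\sum_vf_v\leq2n$.
So $\EE R_\Lambda\leq R_n\,\EE\lceil\Lambda/n\rceil\leq3R_n$.
If $\Lambda>0$, the closed walk with this label has counts $N\in\sN_\Lambda$ with $c\leq N$.
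Hence $\mu(c)\leq B_\Lambda\lesssim R_\Lambda$, which proves the first claim.

The divergence of $c$ is determined by the multisets of starting states and of stopping states.
In either multiset the values of $d$ sum to at most $\Lambda$.
By the three parts of Lemma~\ref{lem:types}, for given $\Lambda$ the vector $c$ takes at most $\exp(O(R_\Lambda))$ values.
Therefore
\[
    H(c)\leq H(\Lambda)+O(\EE R_\Lambda)\leq g(2n)+O(R_n)\lesssim R_n.
\]

To bound $H(c)$ from below we use stacks, as in \cite{wilson}.
Give each state an independent infinite stack of edges drawn from $\theta$, and let the walkers run one after another, each step consuming the top edge.
For a fixed vector $c'$, the event $c=c'$ implies that for every $v$ the first $c'_v$ entries of its stack have the counts prescribed by $c'$.
So $\Pr(c=c')$ is at most the product of these multinomial probabilities, and $H(c)\geq\sum_v\EE Z_v$.
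\end{proof}

\subsection{Analysis}

\begin{thm}[Lower Bound]\label{thm:lower}
We have $\Phi_n\lesssim R_n$.
\end{thm}
\begin{proof}
By continuity it suffices to bound $\Phi(f)$ for positive $f$.
Call a minor edge \emph{rare} if $f_e<1$.
Throughout, $v$ denotes the state that $e$ leaves.

\step{Step 1: Splitting the potential.}
We use \eqref{eq:delta} at each state.
The terms $\Delta_1$ sum to at most $\mu(f)$.
The terms $\Delta_2$ sum to $\sum_ef_e\alpha_e$, where
\[
    \alpha_e=\log\frac{f_v(1+f_e)}{f_e(1+f_v)}
    \qquad\text{and hence}\qquad
    f_e\alpha_e\leq\frac{f_v-f_e}{1+f_v}.
\]
By the inequality, the major edges contribute at most $\sum_{e\text{ minor}}f_e/(1+f_v)\leq\mu(f)$, and a minor edge with $f_e\geq1$ contributes at most one.
For rare edges we use the identity and $1+f_e\leq2$.
Since $\sum_{e\text{ rare}}f_e\lesssim\mu(f)$, we get
\begin{equation}
    \Phi(f)\leq O(\mu(f))+U,
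    \quad\text{where }
    U:=\sum_{e\text{ rare}}f_e\log\frac{f_v}{f_e(1+f_v)}.
    \label{eq:split}
\end{equation}

\step{Step 2: Second moments.}
The walks form a Poisson process.
So the covariance of two total counts is the expected sum, over walkers, of the product of their individual counts.
From any moment on, a walker departs from $v$ at most $G_v$ times in expectation.
Counting pairs of departures from the earlier one, we obtain for a minor edge $e$
\begin{equation}
\begin{split}
    \EE c_e^2&\leq f_e^2+f_e(1+2\theta_eG_v)\leq f_e(f_e+7),\\
    \EE c_ec_v&\leq f_ef_v+f_vG_v\theta_e+f_eG_v=f_e(f_v+2G_v).
\end{split}
\label{eq:moments}
\end{equation}

\step{Step 3: Bounding $\mu(f)$.}
The function $\log(1+y)/y$ is convex and decreasing.
Jensen's inequality for the distribution reweighted by $c_e/f_e$, together with \eqref{eq:moments}, gives for minor $e$
\[
    \EE\log(1+c_e)\geq f_e\,\frac{\log(8+f_e)}{7+f_e}\gtrsim\log(1+f_e).
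\]
Next, $l$ trials with success probability at most $\frac12$ yield exactly $k\geq1$ successes with probability at most $(1+k)^{-1/8}$.
Indeed, for $k\leq\frac34l$ Stirling's formula gives the bound $(2\pi k(1-k/l))^{-1/2}\leq(\pi k/2)^{-1/2}$, and for $k>\frac34l$ Hoeffding's inequality gives $\exp(-k/8)$.
Hence $\log(1+c_e)\leq8Z_v$ for every minor $e$.
At each state at most one minor edge is major for $c$, and the others are accounted for in $\mu(c)$.
By Lemma~\ref{lem:surprise},
\[
    \mu(f)\lesssim\EE\sum_{e\text{ minor}}\log(1+c_e)\leq\EE\mu(c)+8\sum_v\EE Z_v\lesssim R_n.
\]

\step{Step 4: Bounding $U$.}
With sums over the edges at $v$, we have
\[
    Z_v
    \stackrel{\text{(a)}}\geq\sum_e\Bigl(c_e\log\frac{c_e}{c_v\theta_e}-c_e+c_v\theta_e\Bigr)
    \stackrel{\text{(b)}}\geq\sum_{e\text{ rare}}c_e\Bigl(\log\frac1{\theta_e}-\log c_v-1\Bigr).
\]
Here (a) holds because the multinomial probability of $c$ under its own frequencies is at most one, and (b) because every summand is non-negative and $c_e\log c_e\geq0$.
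Jensen's inequality and \eqref{eq:moments} give $\EE c_e\log c_v\leq f_e\log(f_v+2G_v)$.
Therefore
\[
    U\leq\sum_v\EE Z_v+\sum_{e\text{ rare}}f_e\Bigl(1+\log\frac{f_v+2G_v}{1+f_v}\Bigr)
    \leq O(R_n)+2\sum_{e\text{ rare}}\frac{f_eG_v}{1+f_v}.
\]
States with $\rho_v\leq\frac12$ have $G_v\leq6$ and contribute $O(\mu(f))$ to the last sum.

If $\rho_v>\frac12$, then all edges of the short return have $\theta_e>\frac12$.
So they form a cycle $C$ of major edges with probability $\rho_C=\rho_v$, and distinct such cycles are state-disjoint.
The values $\theta_e$ of the minor edges at the states of $C$ sum to at most $\log(1/\rho_C)\leq2(1-\rho_C)$.
Let $F_C:=\max_{v\in C}f_v$.
By Lemma~\ref{lem:returns}, the states of $C$ with $\rho_v>\frac12$ contribute at most $6\min\{F_C,1\}$ to the last sum.

Every state of $C$ has $f_v\geq\rho_CF_C\geq F_C/2$, so $\sum_CF_C\sz C\leq2n$.
Under this constraint $\sum_C\min\{F_C,1\}$ is maximized by filling the shortest cycles first.
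It is thus at most one plus the size of a subfamily of total length at most $2n$.
This is $O(R_n)$, by Lemma~\ref{lem:cycles}(ii) with $k_C=1$ and Lemma~\ref{lem:supports}.
So $U\lesssim R_n$, and \eqref{eq:split} ends the proof.
\end{proof}

\noindent
Combining the two bounds gives our main result.

\begin{thm}[Minimax Regret]\label{thm:main}
For every alphabet, every horizon $n$ and every dictionary of words shorter than $n$,
\[
    R_n\;\asymp\;\Phi_n+\log\sz\sE\;\asymp\;\log\sz{\sT_n}.
\]
Algorithm~\ref{alg} is deterministic, runs in time polynomial in $\sz\sE$ and $n$, and has regret $O(R_n)$.
All constants are absolute.
\end{thm}
\begin{proof}
Every state has $d(v)\leq n$, so Lemma~\ref{lem:types}(iii) gives $\log\sz\sV\lesssim R_n$.
With \eqref{eq:basic} we get $\log\sz\sE\lesssim R_n$.
By Theorems~\ref{thm:upper} and~\ref{thm:lower},
\[
    R_n\leq\text{regret of Algorithm~\ref{alg}}\lesssim\Phi_n+\log\sz\sE\lesssim R_n.
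\]
All walks of one type have the same maximum likelihood source, so $R_n\leq\log\sz{\sT_n}$.
Conversely, close a walk of length $n$ by the reset word of its initial state.
Its type is determined by its first state, its last state and the resulting member of $\sN_{2n}$.
So $\sz{\sT_n}\leq\sz\sV^2\sz{\sN_{2n}}$, and Lemma~\ref{lem:types}(i) applies.
\end{proof}

\noindent
Note that the restriction on word lengths is harmless.
Take any larger factor-closed set, even an infinite one, and run Algorithm~\ref{alg} on its words shorter than $n$.
After the opening both sets produce the same states.
As Theorem~\ref{thm:upper} does not charge the competitor for the opening, the regret bound extends to the sources of the larger set.
Its minimax regret is at least that of the truncation, so the forecaster remains optimal up to the same constant.

\section{Examples}
\label{sec:examples}

\paragraph{Known Rates.}
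If $\sS$ holds only the empty word, then $\Phi_n=q\,g(n/q)-g(n)$.
This one formula covers memoryless sources on both small and large alphabets \cite{os}.
The binary words with at most $r$ ones give the Markov renewal processes of order $r$, and $r=0$ gives the renewal processes.
For fixed $r$ this machine has $O(n^{r+1})$ states.
So Algorithm~\ref{alg} attains the optimal order $n^{(r+1)/(r+2)}$ of \cite{cs} in polynomial time, on every individual sequence.

\paragraph{Dictionaries of Polynomial Growth.}
The exponent in the last example does not depend on the renewal structure.

\begin{cor}
Consider a factor-closed set of binary words that has $\Theta(\ell^r)$ words of each length $\ell\geq1$, where $r\geq0$.
Let $\sS$ consist of its words shorter than $n$, where $n\geq2$.
Then, with constants that depend on the set,
\[
    n^{\frac{r+1}{r+2}}\lesssim R_n\lesssim(n\log n)^{\frac{r+1}{r+2}}.
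\]
\end{cor}
\begin{proof}
For the lower bound let $\ell=n^{1/(r+2)}$.
Lemma~\ref{lem:shallow} provides $\Theta(\ell^{r+1})$ states with $d(v)=O(\ell)$.
Apply Lemma~\ref{lem:cycles}(i) with $k_v=1$ on these states, and then Lemma~\ref{lem:supports}.

For the upper bound let $f$ be a positive circulation of mass at most $n$, and consider its stationary process of labels.
Let $h_v$ be $f_v$ times the entropy of the next letter at $v$.
Conditioning reduces entropy, so for $j\leq\ell$
\[
    \sum_{\sz v\geq\ell}h_v\leq n\sum_{w\in\sS,\ \sz w=j}\Pr(w)\,H(\text{next letter}\mid w).
\]
Summed over $j=0,\dots,\ell$, the right side is $n$ times the entropy of the shortest prefix of the process that is not a word of $\sS$ of length at most $\ell$.
This prefix takes $O((\ell+1)^{r+1})$ values.
Hence $\sum_{\sz v\geq\ell}h_v\lesssim n\log n/(\ell+1)$ for $\ell<n$.

The term $\Delta$ at $v$ is at most $h_v$, since $(1+y)\log(1+y)$ is superadditive.
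It is also at most $g(f_e)$ for the minor edge $e$ at $v$, and $f_e\leq h_v/\log2$.
Together these give $\Delta\lesssim\log(1+h_v)$.
Grouping the states by $2^j\leq d(v)<2^{j+1}$ and using concavity, we get
\[
    \Phi(f)\lesssim\sum_{j\geq0}2^{j(r+1)}\log\Bigl(1+\frac{n\log n}{2^{j(r+2)}}\Bigr)\lesssim(n\log n)^{\frac{r+1}{r+2}}.
\]
As $\log\sz\sE\lesssim\log n$, Theorem~\ref{thm:main} ends the proof.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We determined the minimax regret of every context machine at every horizon up to an absolute constant, and attained it in polynomial time.
One concave program serves both purposes.
Its value gives the regret, and its solution tells the forecaster which states should learn together.

The result has limits.
The constants in the lower bound are very large, and we did not optimize the running time.
The dictionary must be known to the forecaster.
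A context tree that is not closed under factors can be handled through its closure, but the guarantee then refers to the minimax regret of the closure, which may be larger.
We leave open whether a single forecaster can be optimal up to a constant factor for all dictionaries at once.

\appendix
\section{Closed Walks with a Given Support}
\label{app}

\subsection{Introduction}

\paragraph{Overview.}
To prove Lemma~\ref{lem:supports} we scale a circulation by a large constant, find many integer circulations near the result, and add up the likelihoods of their walks.
Counting walks through spanning trees goes back to Whittle \cite{whittle} and underlies the asymptotic analysis in \cite{js}.
We need estimates that are uniform in the graph.

\paragraph{Classical Tools.}
Let $N$ be a positive integer circulation on a connected directed multigraph with a root $o$.
The weight of a set of edges is the product of their values.
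Let $A(N)$ be the total weight of the spanning trees directed towards $o$.
\begin{itemize}
    \item
    \emph{BEST theorem} \cite[Section~5.6]{stanley}.
    The number of closed walks from $o$ with counts $N$ is
    \[
        \frac{A(N)}{\prod_{v\neq o}N_v}\cdot\frac{\prod_vN_v!}{\prod_eN_e!}.
    \]
    \item
    \emph{Matrix-tree theorem} \cite[Section~5.6]{stanley}.
    $A(N)$ is the determinant of the weighted Laplacian with the row and column of $o$ deleted.
    For an undirected graph this determinant is the total weight of all spanning trees.
    \item
    \emph{Ostrowski--Taussky inequality} \cite[Section~7.8]{hj}.
    If the symmetric part of a real matrix is positive definite, then the determinant of the matrix is at least that of its symmetric part.
\end{itemize}
As $N$ is a circulation, the symmetric part of its Laplacian is the undirected Laplacian with weights $N_e/2$.
So if the graph has $V$ vertices and $T(N)$ is the largest weight of an undirected spanning tree, then
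\begin{equation}
    A(N)\geq2^{-(V-1)}\,T(N).
    \label{eq:trees}
\end{equation}

\subsection{Analysis}

\begin{lem}[Likelihood of a Support]\label{lem:likelihood}
Let $L:=10^{11}$ and $N\in\sN_m$.
Consider the closed walks of length at most $3Lm$ that have the same support as $N$.
Their labels $y$ satisfy $\sum_y\ML(y)\geq\exp(\mu(N)/2)$.
\end{lem}
\begin{proof}
Let $M$ be the number of minor edges.
It equals the number of edges of the support minus the number of its states.
If $M=0$, the support is a cycle, whose label has $\ML(y)=1$.
So let $M\geq1$.

Suppress every state with in- and out-degree one in the support, by merging its two edges.
This does not change the circulations or the likelihoods of walks.
The reduced graph has $V\leq2M$ vertices and $E=V+M\leq3M$ edges.
From now on all products range over this graph.
Put $W(N):=\prod_eN_e/\prod_vN_v$.
At a vertex of out-degree $j$ the major edge carries a fraction of at least $1/j\geq2^{-(j-1)}$ of the flow.
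Hence
\begin{equation}
    W(N)\geq2^{-M}\prod_{e\text{ minor}}N_e\geq4^{-M}\exp(\mu(N)).
    \label{eq:w}
\end{equation}

\step{Many circulations.}
There are at least $L^E\prod_eN_e$ integer vectors $\xi$ with $0\leq\xi\leq LN$.
Call $e$ \emph{free} if $0<\xi_e<LN_e$.
If the free edges contain an undirected cycle, we can push flow around it until one of them is no longer free.
This leaves the divergence unchanged.
So every divergence is attained by a vector whose free edges form a forest, and there are at most $3^EL^{V-1}T(N)$ such vectors.
By the pigeonhole principle, at least
\begin{equation}
    3^{-E}L^{M+1}\prod_eN_e\Big/T(N)
    \label{eq:many}
\end{equation}
vectors $\xi$ share one divergence.
Fix one of them, $\xi^0$.
The vectors $N':=2LN+\xi-\xi^0$ are distinct integer circulations with $LN\leq N'\leq3LN$.

\step{The likelihood of each.}
Fix a root $o$ of the reduced graph and one such $N'$.
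Consider the source that starts at $o$ and has edge probabilities $N'_e/N'_v$.
By the BEST theorem and $\sqrt k\leq k!\,(\mathrm e/k)^k\leq\mathrm e\sqrt k$, the closed walks from $o$ with counts $N'$ have total probability at least
\begin{equation}
    \frac{A(N')}{\prod_{v\neq o}N'_v}\cdot\frac{\mathrm e^{-E}}{\sqrt{W(N')}}
    \geq\frac{6^{-V}\,T(N)}{\prod_vN_v}\cdot\frac{\mathrm e^{-E}}{\sqrt{3^EL^MW(N)}},
    \label{eq:each}
\end{equation}
where the inequality follows from \eqref{eq:trees} and $LN\leq N'\leq3LN$.

\medskip\noindent
Distinct closed walks have distinct labels.
We conclude
\[
    \sum_y\ML(y)
    \stackrel{\text{(a)}}\geq15^{-E}\,6^{-V}L^{M/2}\sqrt{W(N)}
    \stackrel{\text{(b)}}\geq\Bigl(\frac{\sqrt L}{15^3\cdot6^2\cdot2}\Bigr)^M\exp(\mu(N)/2),
\]
where in (a) we multiplied \eqref{eq:many} by \eqref{eq:each} and used $3^{3/2}\mathrm e\leq15$, and in (b) we used \eqref{eq:w}, $E\leq3M$ and $V\leq2M$.
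The fraction exceeds one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:supports}]
Pick any one $N\in\sN_m$ for each support.
A word labels only one closed walk, so Lemma~\ref{lem:likelihood} uses disjoint sets of words for different supports.
With \eqref{eq:basic},
\[
    \sum_{\text{supports}}\exp(\mu(N)/2)\leq\sum_{l=1}^{3Lm}\exp(R_l)\leq3Lm\exp(3LR_m)=\exp(O(R_m)).
\]
Every summand on the left is at least one.
This bounds both the number of supports and $\mu(N)$.
The same argument applies to every dictionary inside $\sS$, whose minimax regret is at most $R_m$.
Hence $B_m\lesssim R_m$.
\end{proof}

\end{document}
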